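\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{open}[thm]{Open problem}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\def\PM{\mathsf{P}}
\def\QM{\mathsf{Q}}
\def\DF{\mathcal{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Gibbs samplers for Gaussian hierarchical models:\\ the exact rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs sampling is a standard way to fit Gaussian hierarchical models with unknown variances. A spectral gap is known to be shared by all scans. However, the usual sampler for a linear mixed model typically has no gap to share, and its rate of convergence has been unknown.

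For every normal--gamma model with a proper posterior, every blocking and every scan, we bound the total variation distance after $n$ steps by $n^{-\kappa+o(1)}$. The exponent $\kappa>0$ is an explicit function of ranks and prior degrees of freedom, and does not depend on the observed responses. We prove that it is exact for three large families. One of them contains the single-site sampler for every linear mixed model with scalar variance components, whatever the design and hyperparameters.

We also find the growth threshold below which ergodic averages satisfy the Central Limit Theorem. In a one-way model with five groups and the standard diffuse prior, the estimate of the overall mean has infinite asymptotic variance under every scan, however large the groups are.
\end{abstract}

\section{Introduction}

Hierarchical linear models were among the first statistical applications of the Gibbs sampler \cite{GS}, and they remain among the most common. Their full conditionals are normal or inverse gamma, so the algorithm can be written down at once. The user still has to decide which coefficients to update together, and whether to choose the updates at random or in a fixed order.

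Chlebicka, {\L}atuszy\'nski and Miasojedow \cite{CLM} proved that the second decision does not affect the existence of a spectral gap: either every scan has one or none does. They also noted that the many analyses of individual models lack a common theory. Their dichotomy does not say how slow the samplers without a gap are, or whether their averages obey a Central Limit Theorem (CLT). We answer both questions for the usual samplers of linear mixed models, as part of a general result.

Our targets are the probability densities on $\R^p\times\R^m$ of the form
\begin{equation}\label{model}
\pi(x,t)\propto\exp\Big(-\sum_{j=1}^m a_jt_j-\frac12H(x,t)\Big),\qquad
H=\sum_{j=0}^m h_j,\qquad h_j=e^{-2t_j}|A_jx-y_j|^2 .
\end{equation}
The $A_j$ are matrices, $x$ collects the Gaussian coefficients, and $\sigma_j=e^{t_j}$ are the unknown standard deviations. We fix $t_0=0$, so that $h_0$ holds the terms of known variance.

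Suppose that $\sigma_j$ governs $n_j$ Gaussian terms and has the possibly improper prior density $\sigma_j^{-\nu_j-1}e^{-b_j/\sigma_j^2}$, with $\nu_j\in\R$ and $b_j\ge0$. Then $a_j=n_j+\nu_j$, and $b_j$ is absorbed by adding a zero row to $A_j$ and an entry $\sqrt{2b_j}$ to $y_j$. Thus \eqref{model} includes nested and crossed effects in any linear parametrisation, state space models, Markov random field smoothers and Student errors. The leading example is the linear mixed model
\begin{equation}\label{lmm}
y\sim N\Big(X\beta+\sum_{j=0}^{m-1}Z_ju_j,\ \sigma_m^2I_N\Big),\qquad u_j\sim N(0,\sigma_j^2I),\qquad \sigma_0=1,
\end{equation}
with a flat prior on $\beta$. Either $\beta$ or $u_0$ may be absent.

A sampler is specified by a scan and a partition of the coordinates of $x$ into blocks, $\R^p=E_1\oplus\dots\oplus E_k$. Each $t_j$ is a further block. For a subspace $W$ put $W^\circ=\bigoplus_i(W\cap E_i)$. We call $W$ \emph{aligned} if $W^\circ=W$, and \emph{oblique} otherwise. For $S\subset\{1,\dots,m\}$ define
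\[
W_S=\bigcap_{j\in\{0,\dots,m\}\setminus S}\ker A_j,\qquad c(S)=\sum_{j\in S}a_j-\dim W_S .
\]
The set $S$ is called aligned or oblique when $W_S$ is. Finally, let
\begin{equation}\label{kappa}
D(S)=\min_{S'\supset S\text{ aligned}}c(S')-c(S),\qquad
\delta(S)=\min\{2,D(S)_+\},\qquad
\kappa=\min_{S\neq\emptyset}\frac{c(S)}{\delta(S)},
\end{equation}
and let $c_*$ be the minimum of $c$ over oblique sets. Empty minima and ratios with denominator zero equal $\infty$. Note that $\delta$ vanishes on aligned sets. Propriety forces $c(S)>0$ for $S\ne\emptyset$, so $\kappa\ge c_*/2>0$.

The intuition behind these quantities is as follows. With posterior probability about $R^{-c(S)}$, the scales $\sigma_j$, $j\in S$, are of order $R$ and $x$ lies at distance $R$ along the ridge $W_S$. If the ridge is oblique, the sampler can leave it by diffusing for time $R^2$. It can also wait for time $R^{D(S)}$, until other variances have grown enough to allow long steps.

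We say that the variance $j\geq1$ is \emph{coupling} if $\ker A_j$ is oblique. Its \emph{residual degrees of freedom} are $\rho_j=a_j-\dim A_j(\ker A_0)$, and $\rho_j\ge\nu_j$.

\begin{thm}\label{thm:main}
Let $\PM$ be a random or deterministic scan Gibbs sampler for a proper density \eqref{model}, with any blocks. Then for $\pi$-almost every starting point $\zeta$,
\[
\limsup_{n\to\infty}\frac{\log\|\PM^n(\zeta,\cdot)-\pi\|_{TV}}{\log n}\le-\kappa .
\]
The limit exists and equals $-\kappa$ in each of the following cases.
\begin{enumerate}[(i)]
\item Every coupling variance has $\rho_j\ge2$. In this case $\kappa=c_*/2$.
\item The model is \eqref{lmm}, and each block lies within one of the vectors $\beta,u_0,\dots,u_{m-1}$.
\item There are at most two unknown variances, and $\ker A_0$ is aligned.
\end{enumerate}
\end{thm}

In these cases the exponent is therefore common to all scans, and to all responses and all $b_j$ that give a proper posterior. For mixed models it can be read from the design. For $S\subset I=\{1,\dots,m-1\}$, let $Z_S$ consist of the columns of $X$ and of $Z_j$, $j\in S$.

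\begin{cor}\label{cor:lmm}
In model \eqref{lmm}, a set $S\subset I$ is oblique if and only if the spans of the columns of $Z_S$ belonging to the different blocks do not form a direct sum. In case (ii) of Theorem~\ref{thm:main}, the exact exponent is
\[
\kappa=\min_{S\subset I\text{ oblique}}\
\frac{\rk Z_S-\rk X+\sum_{j\in S}\nu_j}
{\min\Big\{2,\ \big(N-\rk Z_S+\nu_m+\sum_{j\in I\setminus S}\min(\nu_j,0)\big)_+\Big\}} .
\]
If $N-\rk Z_I+\nu_m\ge2$, then for every blocking the exact exponent is half the smallest numerator.
\end{cor}

Consider the one-way model with $q\geq3$ groups, $N\ge q+2$ observations and a positive residual sum of squares. Give it the standard diffuse prior $\nu_1=-1$, $\nu_2=0$, $b_1=b_2=0$. Rom\'an and Hobert \cite{RH} proved geometric ergodicity when the mean $\beta$ and the group effects are drawn jointly. If they are drawn one after the other, the rate is $n^{-(q-2)/2+o(1)}$, whatever $N$ is. Figure~\ref{fig} shows the consequences for ergodic averages.

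\begin{figure}[ht]
\centering
\begin{tabular}{lccccc}
number of groups $q$ & 3 & 4 & 5 & 6 & $\ge7$\\ \hline
exponent $\kappa$ & $1/2$ & $1$ & $3/2$ & $2$ & $(q-2)/2$\\
all bounded functions & $-$ & ? & $+$ & $+$ & $+$\\
the mean $\beta$ & & & $-$ & ? & $+$
\end{tabular}
\caption{The one-way model under any scan (Example~\ref{ex:oneway}). A plus marks a CLT, a minus marks infinite asymptotic variance, and a question mark is a borderline case that we do not decide.}\label{fig}
\end{figure}

Outside the three families our two bounds need not agree, which leaves a question.

\begin{open}\label{op}
What is the exact exponent for a general model \eqref{model} in which some coupling variances have fewer than two residual degrees of freedom?
\end{open}

The main tool is a weighted Poincar\'e inequality, Theorem~\ref{thm:wpi}. Its weight removes just enough mass from each ridge to let the sampler escape. The proof uses only the fact that Gibbs updates are projections, so no transition density or drift function is computed. It proceeds by compactness and gives no explicit constants. The same inequality yields the CLT threshold in Theorem~\ref{thm:clt}.

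Earlier work on these samplers follows two lines. With known variances the target is Gaussian, and exact geometric rates are available \cite{RS,PRZ,ZR}. With unknown variances, drift arguments give sufficient conditions for geometric ergodicity. They treat the centred one-way model with a Gaussian prior on the mean \cite{HG,JH}, and samplers that draw all the effects jointly \cite{TH,RH,AH}. Recent extensions allow scale mixtures \cite{dCH,ABJSW}. Mixing times in a large-data regime are studied in \cite{AZ}. The solidarity theorem of \cite{CLM} has been sharpened in \cite{GM} and extended in \cite{MH,KJQ}, in each case for chains with a spectral gap.

Closest to our subject, Papaspiliopoulos and Roberts \cite{PR} showed that heavy tails make Gibbs samplers for hierarchical models behave like random walks and lose geometric ergodicity. Their scales are known, and their classification is qualitative. Polynomial rates of random-walk algorithms, with light- or heavy-tailed steps, were found in \cite{JT,JR}. The two regimes in $\delta$ parallel those results, although here the step sizes are themselves coordinates of the chain. To our knowledge, no exact polynomial exponent was known for Gibbs samplers of mixed models with unknown variances, even for the one-way model.

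Several ingredients come from elsewhere. We use weighted and weak Poincar\'e inequalities \cite{BL,RW,ALPW}, the path method \cite{DS}, the idea of a critical barrier height \cite{HS} and regeneration \cite{Num}. The treatment of all scans at once rests on the projection geometry of \cite{BGM,CLM}.

Section~\ref{sec:prelim} collects estimates for scans and for the posterior. Section~\ref{sec:rates} proves Theorem~\ref{thm:wpi}, Theorem~\ref{thm:main} and Corollary~\ref{cor:lmm}. Section~\ref{sec:clt} treats the CLT, and Section~\ref{sec:op} returns to Open problem~\ref{op}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The component of $v\in\R^p$ in $E_i$ is $v^{(i)}$, and $\|v\|_t^2=\sum_{j=0}^m e^{-2t_j}|A_jv|^2$. For a set of indices $J$, put $a(J)=\sum_{j\in J}a_j$, let $\one_J$ be its indicator vector, and let $\rk J$ be the rank of the stacked matrices $A_j$, $j\in J$. Constants $C$ may change from line to line.

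\medskip\noindent
\textbf{Gibbs samplers and their Dirichlet form.} Let $d=k+m$, and let $\PM_1,\dots,\PM_d$ be the block updates, defined arbitrarily on the null set where a conditional is improper. Each $\PM_i$ is the orthogonal projection onto the functions that do not depend on block $i$. A \emph{scan} $\PM$ is a convex combination of all the $\PM_i$ with positive weights, or their product in some order. The adjoint of a scan is a scan. Put
\[
\DF(f)=\sum_{i=1}^d\|f-\PM_if\|^2 .
\]
The first inequality below is from \cite{BGM,CLM}, and the last is the union bound for projections of \cite{Sen}.

\begin{lemma}\label{lem:scan}
For every scan $\PM$ and all $f,g\in L^2(\pi)$,
\begin{gather}
C^{-1}\DF(f)\le\|f\|^2-\|\PM f\|^2\le2\langle f,f-\PM f\rangle,\label{coercive}\\
|\langle g,f-\PM f\rangle|\le2\sqrt{\DF(f)\DF(g)},\label{sector}\\
\|f-\PM^nf\|^2\le n\,\DF(f).\label{union}
\end{gather}
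\end{lemma}

\begin{proof}
Let $V=\|f\|^2-\|\PM f\|^2$. The second inequality in \eqref{coercive} holds because its two sides differ by $\|f-\PM f\|^2$. For a random scan, the rest of \eqref{coercive} and \eqref{sector} follow from convexity and the Cauchy--Schwarz inequality.

For $\PM=\PM_1\cdots\PM_d$, put $f_i=\PM_i\cdots\PM_df$ and $f_{d+1}=f$. Then $V=\sum_i\|f_{i+1}-f_i\|^2$. Hence $\|f-\PM_if\|^2\le\|f-f_i\|^2\le dV$, which proves \eqref{coercive}. Moreover,
\[
|\langle g,f-\PM f\rangle|=\Big|\sum_i\langle g-\PM_ig,f_{i+1}-f_i\rangle\Big|\le\sqrt{\DF(g)V}.
\]
Taking $g=f$ gives $V\le4\DF(f)$, and \eqref{sector} follows.

Finally, orthogonality gives $\|f-\PM_ig\|^2\le\|f-\PM_if\|^2+\|f-g\|^2$. Iterating or averaging yields $\|f-\PM g\|^2\le\DF(f)+\|f-g\|^2$, and hence \eqref{union}.
\end{proof}

\noindent\textbf{Geometry of the posterior.} Propriety implies $W_\emptyset=\{0\}$. For $u\ge0$ let $S_u=\{j:t_j>u\}$. A set function $\phi$ with $\phi(\emptyset)=0$ defines a Lipschitz function
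\[
\hat\phi(t)=\int_0^\infty\phi(S_u)\,du .
\]
The distance from a point to the kernel of a linear map is at most a constant times the norm of its image. Therefore, for $u\geq0$,
\begin{equation}\label{dist}
\dist(x,W_{S_u})\le Ce^u(1+H(x,t))^{1/2},\qquad
\dist(v,W_{S_u}^\circ)\le Ce^u\|v\|_t\quad(v\in E_i).
\end{equation}
Call $J\subset\{1,\dots,m\}$ \emph{consistent} if the equations $A_jx=y_j$, $j\in J$, have a common solution. The next lemma is a power count of the kind used in studies of propriety \cite{STH}.

\begin{lemma}\label{lem:volume}
Let $\pi$ be proper.
\begin{enumerate}[(i)]
\item If $S\neq\emptyset$, then $c(S)>0$ and $\pi(\max_j\sigma_j\ge R)\ge C^{-1}R^{-c(S)}$ for $R\geq1$.
\item If $J\ne\emptyset$ is consistent, then $\rk J>a(J)$.
\item If $\phi(\emptyset)=0$ and $\phi(S)<c(S)$ for all $S\ne\emptyset$, then $\int e^{\hat\phi+H/4}\,d\pi<\infty$.
\end{enumerate}
\end{lemma}

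\begin{proof}
Let $\Psi(t)=\min_xH(x,t)$ and $J_u=\{j\geq0:t_j\le u\}$. Give each row of $A_j$ the weight $t_j$. By the Cauchy--Binet formula, $\det(\sum_je^{-2t_j}A_j^\top A_j)^{-1/2}$ is comparable to the exponential of the least total weight of a basis of rows. The greedy basis attains this weight, and for every $u$ it has $\rk J_u$ rows of weight at most $u$. Gaussian integration therefore gives, for fixed $s>0$,
\begin{equation}\label{marginal}
e^{-\sum_ja_jt_j}\int e^{-sH}dx\asymp
\exp\Big(-\hat c(t)-\int_{-\infty}^0\big(\rk J_u-a(J_u)\big)du-s\Psi(t)\Big).
\end{equation}
The function $\Psi$ is uniformly bounded on the cubes $\ell\one_S+[0,1]^m$, $\ell\ge0$. For consistent $J$ it is also uniformly bounded on the cubes $-\ell\one_J+[0,1]^m$. Taking $s=1/2$ and using integrability proves (i) and (ii).

For (iii), let $u_*$ be the least $u<0$ for which $J_u$ is inconsistent, or $0$ if there is none. On $[\min_jt_j,u_*)$ the integrand in \eqref{marginal} is bounded below by a positive constant, by (ii). On $[u_*,0)$ it is bounded. If $u_*<0$, then $\Psi(t)\ge C^{-1}e^{2|u_*|}$. So for $s=1/4$ and some $\eta>0$, the right side of \eqref{marginal} is at most $C\exp(-\hat c(t)+\eta\min_{j\geq0}t_j)$. Also $\hat c-\hat\phi\ge\eta\max_{j\geq0}t_j$ for small $\eta$, and (iii) follows.
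\end{proof}

\section{Convergence rates of Gibbs samplers}\label{sec:rates}

For $\eps>0$, put $\delta_\eps(S)=\min\{2,\delta(S)+\eps\}$ if $S$ is oblique, and $\delta_\eps(S)=0$ otherwise. Define the weight $w(t)=\exp(-\hat\delta_\eps(t))\in(0,1]$.

\begin{thm}\label{thm:wpi}
Let $\pi$ be a proper density \eqref{model}, let $B\subset\R^p\times\R^m$ be a cube, and put $\pi_B=\pi(\cdot\,|B)$. For every $\eps>0$ there is a constant $C$ such that
\[
\int(f-\pi_Bf)^2\,w\,d\pi\le C\,\DF(f)\qquad\text{for all }f\in L^2(\pi).
\]
\end{thm}

When no set is oblique, $w=1$ and every scan has a spectral gap. Our interest is in the remaining case. The proof uses the following lemma: a function of small Dirichlet form cannot concentrate on a set that block updates can carry to a much heavier one.

\begin{lemma}\label{lem:move}
Let $\Gamma$ be a linear projection of $\R^p$, let $\tau>0$ and $v\in\R^m$, and let $\xi_0:\R^m\to\R^p$ be measurable. Put
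\[
\xi=(\tau-1)\Gamma x+\xi_0(t),\qquad \Phi(x,t)=(x+\xi,\,t+v).
\]
Suppose that, for constants $K'$ and $\Lambda>0$, the following hold at every point $(x,t)$ of a Borel set $G$.
\begin{enumerate}[(a)]
\item If $x'=x+s\xi+\sum_is_i\xi^{(i)}$ with $0\le s\le1$ and $0\le s_i\le w(t)^{1/2}$, then $h_0(x')\le h_0(x)+K'$ and $h_j(x',t)\le K'$ for $j\ge1$.
\item $\tau^{\rk\Gamma}\,(w\pi)(\Phi(x,t))\ge\Lambda\,(w\pi)(x,t)$.
\end{enumerate}
Then $\int_Gf^2w\,d\pi\le2\Lambda^{-1}\int f^2w\,d\pi+C\,\DF(f)$, with $C$ independent of $f$.
\end{lemma}

\begin{proof}
The bijection $\Phi$ multiplies Lebesgue measure by $\tau^{\rk\Gamma}$. So (b) gives $\int_G(f\circ\Phi)^2w\,d\pi\le\Lambda^{-1}\int f^2w\,d\pi$. It remains to prove
\begin{equation}\label{path}
\int_G(f\circ\Phi-f)^2w\,d\pi\le C\,\DF(f).
\end{equation}
Fix $t$, and let $M=\lceil M_0w(t)^{-1/2}\rceil$ for a large constant $M_0$. Join $x$ to $x+\xi$ through the points
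\[
x+\frac lM\xi+\frac1M\big(\xi^{(1)}+\dots+\xi^{(i)}\big),\qquad 0\le l<M,\quad 0\le i\le k .
\]
Each point is an affine function of $x$, with linear part $\mathrm{Id}+\frac lM(\tau-1)\Gamma+O(1/M_0)$. For large $M_0$ its determinant is at least $\frac12\min(1,\tau)^p$. Together with (a), this shows that each of these maps sends $\one_G\,\pi(x,t)dx$ to a measure bounded by $C\pi(x,t)dx$.

If $x'$ and $x''$ differ only in block $i$, then $\PM_if$ takes the same value at both points. Hence
\[
|f(x',t)-f(x'',t)|\le|(f-\PM_if)(x',t)|+|(f-\PM_if)(x'',t)|.
\]
Minkowski's inequality along the path gives
\[
\int\one_G\,\big(f(x+\xi,t)-f(x,t)\big)^2\pi(x,t)\,dx\le CM^2\sum_{i\le k}\int(f-\PM_if)^2\pi(x,t)\,dx .
\]
Multiply by $w(t)$, use $wM^2\le C$, and integrate over $t$.

Finally, pass from $(x+\xi,t)$ to $(x+\xi,t+v)$ one coordinate at a time. The intermediate maps have constant Jacobian. By (a) they lower $\pi$ by at most a constant factor. The same argument, with $m$ steps, completes the proof of \eqref{path}.
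\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
Put $c'=c+\delta_\eps$. Call $S$ \emph{mobile} if it is aligned or $\delta_\eps(S)=2$. Decreasing $\eps$ only strengthens the theorem. By avoiding finitely many values of $\eps$, we may therefore assume that
\begin{equation}\label{noties}
c'(S)\ne c'(S')\quad\text{whenever $S'$ is mobile and $S$ is not.}
\end{equation}
If $S$ is not mobile, then $\delta_\eps(S)>D(S)$. By \eqref{kappa},
\begin{equation}\label{exit}
\text{every set $S$ that is not mobile has a superset $S'$ with }c'(S')<c'(S).
\end{equation}
Suppose that the theorem fails. Then there are functions $f_n$ with $\pi_Bf_n=0$, $\int f_n^2w\,d\pi=1$ and $\DF(f_n)\to0$. Consider the probability measures $\mu_n=f_n^2w\pi$.

\smallskip\emph{Step 1: the mass escapes.} On any cube $B'\supset B$, the density $\pi$ is bounded above and away from zero. The Efron--Stein inequality for the uniform law on $B'$ gives constants $\bar f_n$ with $\int_{B'}(f_n-\bar f_n)^2d\pi\le C\DF(f_n)$. Since $\pi_Bf_n=0$, we get $\bar f_n\to0$. Hence $\mu_n(B')\to0$.

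\smallskip\emph{Step 2: the residuals are controlled.} Suppose that under $w\pi$ a set $U$ has conditional probability at most $\eta$, given all blocks other than block $i$. Then
\[
\mu_n(U)\le2\DF(f_n)+2\eta\int(\PM_if_n)^2w\,d\pi\le4\eta+o(1).
\]
Under $w\pi$, the conditional density of $s=t_j-\log|A_jx-y_j|$ is proportional to $w\exp(-a_js-e^{-2s}/2)$. Since $\log w$ is Lipschitz, the conditional laws of $h_j=e^{-2s}$ are uniformly tight in $[0,\infty)$.

For a coordinate vector $e$, the derivative $\partial_eH/2$ has law $N(0,\|e\|_t^2)$ given the other blocks. Put $r=\exp(\min_{j\ge0}t_j)\le1$. We have $\|e\|_t\le C/r$ and $|\partial_eh_j|\le Ch_j^{1/2}/r$. Subtracting the terms with $j\geq1$ from $\partial_eH$ shows that the sets
\[
U_K=\{h_1,\dots,h_m\le K,\ \ r|\nabla h_0|\le K\}
\]
satisfy $\lim_{K\to\infty}\liminf_n\mu_n(U_K)=1$. We also record the bound $h_0\le C(1+|\nabla h_0|^2)$, which holds for every nonnegative quadratic polynomial.

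\smallskip\emph{Step 3: the scales separate.} Along a subsequence, the law of $(t_j-t_{j'})_{0\le j,j'\le m}$ under $\mu_n$ converges weakly in $[-\infty,\infty]^{(m+1)^2}$. Each limit array partitions $\{0,\dots,m\}$ into linearly ordered clusters, within which the differences are finite. Fix an ordered partition of positive limiting probability.

Let $G_L$ be the part of $U_K$ on which differences within clusters are less than $K$ in modulus, and each cluster exceeds the previous one by more than $L$. By Step 2 and the portmanteau theorem, there are $K$ and $\eta>0$ such that
\begin{equation}\label{mass}
\liminf_n\mu_n(G_L)\ge\eta\qquad\text{for every }L.
\end{equation}
With only one cluster, $G_L$ would be bounded, contrary to Step 1. So there are at least two.

Let $T>1$, and take $L$ large depending on $T$. We shall apply Lemma~\ref{lem:move} to $G_L$, or to $2p$ pieces of it, with $\Lambda=C^{-1}T^\chi$ and $\chi>0$. Here and below, $C$ may depend on $K$ but not on $T$, while $C_T$ may depend on both. The lemma then gives $\limsup_n\mu_n(G_L)\le CT^{-\chi}$, which contradicts \eqref{mass} for large $T$.

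\smallskip\emph{Step 4: the lowest cluster $J$ does not contain $0$.} On $G_L$ we have $r\le e^{-L}$ and $|A_jx-y_j|\le Cr$ for $j\in J$. Since $G_L\ne\emptyset$ for all $L$, the set $J$ is consistent. Let $x_*$ be a common solution, and let $\Gamma$ be the orthogonal projection with kernel $\bigcap_{j\in J}\ker A_j$. Then $|\Gamma(x-x_*)|\le C_1r$.

Split $G_L$ into $2p$ pieces, on each of which one signed coordinate vector $e$ satisfies $\partial_eh_0\le-|\nabla h_0|/\sqrt p$. On such a piece take
\[
\tau=T,\qquad \xi=(T-1)\big(\Gamma(x-x_*)+C_1\sqrt p\,r\,e\big),\qquad v=(\log T)\one_J .
\]
We have $|\xi|\le CTr$ and $r|\nabla h_0|\le K$, so (a) holds.

Since $\nabla h_0\cdot\xi\le0$, the map $\Phi$ increases $h_0$ by at most $CT^2r^2\le1$. For $j\in J$ we have $h_j\circ\Phi\le C$. For the other $j\ge1$, the value of $h_j^{1/2}$ changes by at most $CTe^{-L}\le1$. The weight is unchanged, because the $t_j$ with $j\in J$ stay negative. Thus (b) holds with $\chi=\rk J-a(J)$, which is positive by Lemma~\ref{lem:volume}(ii).

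\smallskip
In the remaining steps the clusters are $J_0<J_1<\dots<J_q$, with $0\in J_0$ and $q\geq1$. Then $H\le C$ on $G_L$. For $1\le l\le q+1$, put $S^l=J_l\cup\dots\cup J_q$ and $W_l=W_{S^l}$, so that $S^{q+1}=\emptyset$. Also put $W_0=\R^p$ and $R_l=\max_{j\in J_l}e^{t_j}$. By \eqref{dist},
\begin{equation}\label{levels}
\dist(x,W_{l+1})\le CR_l,\qquad 0\le l\le q .
\end{equation}

\smallskip\emph{Step 5: $S^1$ is not mobile.} Choose $S'\supset S^1$ as in \eqref{exit}. Let $\Gamma$ be a projection that vanishes on $W_1$ and whose range is a complement of $W_1$ in $W_{S'}$. Take
\[
\tau=T,\qquad\xi=(T-1)\Gamma x,\qquad v=(\log T)\one_{S'\setminus S^1}.
\]
By \eqref{levels}, $|\xi|\le CT$. All $t_j$ exceed $-K$, so (a) holds.

For $j\notin S'$ we have $A_j\xi=0$. For $j\in S'\setminus S^1$ we have $h_j\circ\Phi\le C$. For $j\in S^1$, the value of $h_j^{1/2}$ changes by at most $CTe^{-L}$. Hence $H\circ\Phi\le C$. Up to an error bounded independently of $T$, the function $\hat\delta_\eps$ changes by $(\delta_\eps(S')-\delta_\eps(S^1))\log T$. Therefore (b) holds with
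\[
\chi=\rk\Gamma-a(S'\setminus S^1)-\delta_\eps(S')+\delta_\eps(S^1)=c'(S^1)-c'(S')>0 .
\]

\smallskip\emph{Step 6: $S^1$ is mobile.} Let $l\le q$ be the largest index such that $S^1,\dots,S^l$ are all mobile. Then $c'(S^l)\ne c'(S^{l+1})$. This follows from \eqref{noties} if $l<q$, and from Lemma~\ref{lem:volume}(i) if $l=q$. Let $\Gamma$ be a projection that vanishes on $W_{l+1}$ and whose range is a complement of $W_{l+1}$ in $W_l$. Take
\[
\tau\in\{T,T^{-1}\},\qquad\xi=(\tau-1)\Gamma x,\qquad v=(\log\tau)\one_{J_l}.
\]
By \eqref{levels}, $|\Gamma x|\le CR_l$. Since $\xi\in W_l$, it follows that $\|\xi\|_t\le C_T$.

To check (a), let $l'\le l$ be the largest index for which $W_{l'}$ is aligned; $W_0$ always is. Every $\xi^{(i)}$ lies in $W_{l'}$, so $\|\xi^{(i)}\|_t\le C_TR_l/R_{l'}$. The sets $S^{l'+1},\dots,S^l$ are oblique and mobile, so $\delta_\eps=2$ on each of them. This gives $w^{1/2}\le CR_{l'}/R_l$. Consequently the points in (a) satisfy $\|x'-x\|_t\le C_T$, and (a) holds.

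To check (b), note that $A_j\xi=0$ for $j$ in a cluster below $J_l$. For $j$ in a higher cluster, $h_j^{1/2}$ changes by at most $CTe^{-L}$. For $j\in J_l$, the map $A_j(\mathrm{Id}-\Gamma)$ vanishes on $W_l$, so \eqref{levels} gives
\[
|A_j(x+\xi)-y_j|\le\tau|A_j\Gamma x|+CR_{l-1}\le C\tau R_l .
\]
Thus $H\circ\Phi\le C$. The function $\hat\delta_\eps$ changes by exactly $(\delta_\eps(S^l)-\delta_\eps(S^{l+1}))\log\tau$. Also $a(J_l)-\rk\Gamma=c(S^l)-c(S^{l+1})$. So (b) holds with
\[
\Lambda=C^{-1}\tau^{\,c'(S^{l+1})-c'(S^l)} .
\]
One of the two choices of $\tau$ makes this a positive power of $T$. All cases have now led to a contradiction.
\end{proof}

For lower bounds we need regions that the sampler is slow to leave. Let $F\subset\R^p$ be a subspace and $z\notin F$, and suppose that the family $\mathcal S=\{S:z\in W_S+F\}$ is nonempty. Put $\alpha=\min_{S\in\mathcal S}c(S)>0$. For $\theta\in(0,2]$, we call $(z,F)$ an \emph{$(\alpha,\theta)$-trap} if
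\[
c(S)\ge\alpha+\theta\qquad\text{for every }S\in\mathcal S\text{ with }W_S^\circ\not\subset F .
\]

\begin{prop}\label{prop:trap}
Let $(z,F)$ be an $(\alpha,\theta)$-trap. For all sufficiently small $\eta>0$, the functions
$f_R(x)=\big(1-\eta^{-1}\dist(x/R-z,F)\big)_+$ vanish on $\{|x|\le\eta R\}$. As $R\to\infty$, they satisfy
\begin{equation}\label{test}
\pi f_R\ge C^{-1}R^{-\alpha},\qquad\pi(f_R>0)\le R^{-\alpha+o(1)},\qquad\DF(f_R)\le R^{-\alpha-\theta+o(1)} .
\end{equation}
Moreover, $\|\PM^n(\zeta,\cdot)-\pi\|_{TV}\ge n^{-\alpha/\theta-o(1)}$ for every scan $\PM$ and almost every $\zeta$.
\end{prop}

\begin{proof}
Take $2\eta\le\dist(z,W_S+F)$ for all $S\notin\mathcal S$. Then
\begin{equation}\label{support}
f_R(x)>0\quad\Longrightarrow\quad\dist(x,W_S)>\eta R\ \text{ for all }S\notin\mathcal S .
\end{equation}
The case $S=\emptyset$ gives the first assertion.

Choose $S\in\mathcal S$ with $c(S)=\alpha$, and a point $z'\in W_S\cap(z+F)$. Consider $t\in(\log R)\one_S+[0,1]^m$ and $x=Rz'+x_1+x_2$, where $x_1\in W_S$, $|x_1|\le\eta R/4$, $x_2\perp W_S$ and $|x_2|\le1$. On this set $H\le C$, and $f_R\ge1/2$ for large $R$. Its probability is at least $C^{-1}R^{\dim W_S-a(S)}$, which proves the first bound in \eqref{test}.

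The families $\mathcal S_1=\{S:W_S^\circ\not\subset F\}$ and $\mathcal S_2=\mathcal S$ are closed under taking supersets, and neither contains $\emptyset$. So for $l=1,2$ the set $\{u\ge0:S_u\in\mathcal S_l\}$ is an interval $[0,u_l)$. Put $Y_l=Ce^{u_l}(1+H)^{1/2}/R$, with $C$ large. By \eqref{support} and \eqref{dist} at $u=u_2$, we have $Y_2\ge1$ wherever $f_R>0$.

Let $(x,t)\sim\pi$, and obtain $x'$ by updating a block $i\le k$. The conditional mean of $H(x',t)$ is at most $H(x,t)+p$. So the conditional mean of $\|x-x'\|_t^2$ is at most $C(1+H)$. By \eqref{dist} at $u=u_1$, the conditional mean of $(f_R(x)-f_R(x'))^2$ is then at most $\min(1,Y_1^2)$. Since $x$ and $x'$ are exchangeable, for $0<\alpha'<\alpha$ we obtain
\begin{align*}
\|f_R-\PM_if_R\|^2&\le\int_{\{f_R>0\}}\min(1,Y_1^2)\,d\pi\le\int\min(Y_1,Y_2)^\theta\,Y_2^{\alpha'}d\pi\\
&\le CR^{-\alpha'-\theta}\int e^{\hat\phi+H/4}d\pi,
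\qquad\phi=\alpha'\one_{\mathcal S_2}+\theta\one_{\mathcal S_1\cap\mathcal S_2}.
\end{align*}
By the definition of a trap, $\phi<c$ on nonempty sets. The last integral is therefore finite by Lemma~\ref{lem:volume}(iii). Updates of $t$ leave $f_R$ unchanged, so the third bound in \eqref{test} follows. The second follows in the same way from $\pi(f_R>0)\le\int Y_2^{\alpha'}d\pi$.

Now put $f=f_R$ with $R=n^{1/\theta+\eps}$. By \eqref{union} and \eqref{test},
\[
\pi|f-\PM^nf|=2\pi\big((f-\PM^nf)_+\big)\le2\sqrt{\pi(f>0)\,n\,\DF(f)}\le n^{-\eps\theta/2+o(1)}\,\pi f .
\]
Apply Markov's inequality and the Borel--Cantelli lemma along powers of two. For almost every $\zeta$, eventually $f(\zeta)=0$ and $\PM^nf(\zeta)\le\pi f/2$. The total variation distance is then at least $\pi f/2\ge C^{-1}n^{-\alpha/\theta-\alpha\eps}$. The distance is nonincreasing in $n$ and $\eps$ is arbitrary, so the last assertion follows.
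\end{proof}

\begin{lemma}\label{lem:traps}
\begin{enumerate}[(a)]
\item Suppose that $c_*<\infty$ and that every coupling variance has $\rho_j\ge\theta$, where $\theta\in(0,2]$. Then there is a $(c_*,\theta)$-trap.
\item In cases (i)--(iii) of Theorem~\ref{thm:main}, for every $S$ with $\delta(S)>0$ there is an $(\alpha,\delta(S))$-trap with $\alpha\le c(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\notin S$ we have $W_S=W_{S\cup\{j\}}\cap\ker A_j$, and hence $c(S\cup\{j\})\ge c(S)+\rho_j$.

Take an oblique $S$ with $c(S)=c_*$. Let $\bar S$ consist of $S$ and all variances that are not coupling, and put $F=W_{\bar S}^\circ$. The space $W_S$ is the intersection of $W_{\bar S}$ with aligned subspaces. If it were contained in $F$, it would be the intersection of $F$ with those subspaces, and so would be aligned. We can therefore choose $z\in W_S\setminus F$.

Let $S'\in\mathcal S$, and put $S''=S'\cap\bar S$. Since $z+F\subset W_{\bar S}$, the space $W_{S''}=W_{S'}\cap W_{\bar S}$ meets $z+F$. But $W_{S''}^\circ\subset F$, so $S''$ is oblique. All indices in $S'\setminus\bar S$ are coupling, and thus
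\[
c(S')\ge c(S'')+\theta|S'\setminus\bar S|\ge c_*+\theta|S'\setminus\bar S| .
\]
If $W_{S'}^\circ\not\subset F$, then $S'\setminus\bar S\ne\emptyset$. This proves (a).

(b) Case (i) follows from (a) with $\theta=2$, because $S$ is oblique.

In case (iii) we must have $m=2$ and $S=\{j\}$. Take $F=W_S^\circ$ and $z\in W_S\setminus F$. If $j\notin S'$, then $W_S\cap(W_{S'}+F)=(W_S\cap W_{S'})+F=F$. So $\mathcal S$ consists of $S$ and $\{1,2\}$, and $c(\{1,2\})=c(S)+D(S)$. This is the required trap.

In case (ii), for $S\subset I$ the space $W_{S\cup\{m\}}$ is the coordinate subspace of $\beta$ and the $u_j$, $j\in S$. In particular it is aligned. Within it, $W_S=\ker Z_S$. Propriety makes the columns of $X$ independent, so
\begin{equation}\label{lmmcost}
c(S)=\rk Z_S-\rk X+\sum_{j\in S}\nu_j,\qquad c(S\cup\{m\})=N-\rk X+\nu_m+\sum_{j\in S}\nu_j .
\end{equation}
Put $F=W_I^\circ$. As in (a), a set $S\subset I$ is aligned exactly when $W_S\subset F$. The aligned supersets of an oblique $S$ are therefore those that contain $m$, and
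\begin{equation}\label{lmmD}
D(S)=N-\rk Z_S+\nu_m+\sum_{j\in I\setminus S}\min(\nu_j,0).
\end{equation}

Suppose that for some $j\in S$ the $u_j$-component of every vector of $W_S$ lies in $F$. Then $W_S\subset W_{S\setminus\{j\}}+F$, so $S\setminus\{j\}$ is still oblique. Also $Z_j$ annihilates all these components, so $\rk Z_S=\rk Z_{S\setminus\{j\}}+\rk Z_j$. Removing $j$ lowers $c$ by $\rk Z_j+\nu_j\ge c(\{j\})>0$. It raises $D$ by $\rk Z_j+\min(\nu_j,0)\ge0$. We may thus assume that no such $j$ exists.

A vector space is not a finite union of proper subspaces. So there is $z\in W_S$ whose $u_j$-component lies outside $F$ for every $j\in S$. Each block lies within one effect vector, so the $u_j$-component of an element of $F$ is again in $F$. It follows that $z\notin F$ and that every $S'\in\mathcal S$ contains $S$. If in addition $W_{S'}^\circ\not\subset F$, then $m\in S'$, and so $c(S')\ge c(S)+D(S)$. Since $\alpha\le c(S)$, the pair $(z,F)$ is the required trap.
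\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<\kappa'<\kappa$, and choose $\eps$ so that $\kappa'\delta_\eps<c$ on nonempty sets. Lemma~\ref{lem:volume}(iii) gives $\pi(w<1/s)\le Cs^{-\kappa'}$. Choose a closed cube $B$ on which none of $h_1,\dots,h_m$ vanishes. By Theorem~\ref{thm:wpi}, for $0\le f\le1$ and $s\ge1$,
\begin{equation}\label{weak}
\|f-\pi_Bf\|^2\le Cs\,\DF(f)+Cs^{-\kappa'} .
\end{equation}
The conditional densities are bounded away from zero on $B$. Hence $\QM=\PM^d$ satisfies $\QM(\zeta,\cdot)\ge\eta\pi_B$ for all $\zeta\in B$ and some $\eta>0$. Define the sub-Markov kernel $\tilde\QM f=\QM f-\eta(\pi_Bf)\one_B$. For $f\ge0$ we have $\|\QM f\|^2\ge\|\tilde\QM f\|^2+\eta^2\pi(B)(\pi_Bf)^2$. By \eqref{coercive},
\[
\DF(f)\le C\big(\|f\|^2-\|\QM f\|^2\big),\qquad
\DF(f)+(\pi_Bf)^2\le C\big(\|f\|^2-\|\tilde\QM f\|^2\big).
\]
Let $v_n$ be either $\|\QM^nf-\pi f\|^2$, with $0\le f\le1$, or $\|\tilde\QM^n1\|^2$. In both cases \eqref{weak} yields
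\[
v_n\le Cs(v_n-v_{n+1})+Cs^{-\kappa'} .
\]
Iteration gives $v_n\le e^{-n/(Cs)}+Cs^{-\kappa'}$. With $s=n/\log^2n$ we obtain $v_n\le n^{-\kappa'+o(1)}$, uniformly in $f$. The adjoint kernels have the same form, so they obey the same bounds.

The density $\psi=d\pi_B/d\pi$ is bounded, and
\[
\pi_B\QM^{2n}f-\pi f=\langle\QM^{*n}\psi-1,\QM^nf-\pi f\rangle,\qquad
\pi\tilde\QM^{2n}1=\langle\tilde\QM^{*n}1,\tilde\QM^n1\rangle .
\]
So both $\|\pi_B\QM^n-\pi\|_{TV}$ and $\pi\tilde\QM^n1$ are at most $n^{-\kappa'+o(1)}$. Decomposing at the first regeneration from $\pi_B$ gives
\[
\|\QM^{2n}(\zeta,\cdot)-\pi\|_{TV}\le\tilde\QM^n1(\zeta)+\|\pi_B\QM^n-\pi\|_{TV}.
\]
The $\pi$-average of $\|\PM^n(\zeta,\cdot)-\pi\|_{TV}$ is therefore at most $n^{-\kappa'+o(1)}$. Markov's inequality, the Borel--Cantelli lemma along powers of two, and monotonicity in $n$ give the same bound for almost every $\zeta$. Letting $\kappa'\uparrow\kappa$ proves the first assertion.

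If $\kappa=\infty$, nothing more is needed. Otherwise, in cases (i)--(iii), apply Lemma~\ref{lem:traps}(b) to a set attaining the minimum in \eqref{kappa}. Proposition~\ref{prop:trap} then gives the matching lower bound. In case (i) with $c_*<\infty$, the trap of Lemma~\ref{lem:traps}(a) and the first assertion force $\kappa\le c_*/2$. The reverse inequality always holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lmm}]
The space $W_S=\ker Z_S$ is aligned exactly when $\sum_iZ_Sv^{(i)}=0$ forces every summand to vanish. This is the first assertion. The formula for $\kappa$ follows from \eqref{lmmcost} and \eqref{lmmD}. Formula \eqref{lmmcost} does not involve the blocks. For any blocking only $\sigma_m$ can be coupling, and $\rho_m=N-\rk Z_I+\nu_m$. The last assertion is thus case (i) of Theorem~\ref{thm:main}.
\end{proof}

\section{Central Limit Theorem for Gibbs samplers}\label{sec:clt}

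Let $(\zeta_l)_{l\ge0}$ be the stationary chain of a scan $\PM$, and put $\Sigma_n(g)=\sum_{l<n}(g(\zeta_l)-\pi g)$. For $\gamma\geq0$, we say that $g$ has \emph{growth $\gamma$} if $|g|\le C(1+|x|+\max_j\sigma_j)^\gamma$. Define
\[
\gamma_*=\frac12\min_{S\ne\emptyset}\big(c(S)-\delta(S)\big).
\]

\begin{thm}\label{thm:clt}
Let $\pi$ be a proper density \eqref{model}, with any blocks and any scan.
\begin{enumerate}[(a)]
\item If $g$ has growth $\gamma<\gamma_*$, then $\sup_n\Var\Sigma_n(g)/n<\infty$ and $\Sigma_n(g)/\sqrt n$ converges in law to a centred normal variable.
\item In cases (i)--(iii) of Theorem~\ref{thm:main}, let $\gamma\geq0$ and $\gamma>\gamma_*$. Then some $g$ of growth $\gamma$ either is not in $L^2(\pi)$ or has $\sup_n\Var\Sigma_n(g)/n=\infty$ under every scan.
\end{enumerate}
\end{thm}

For centred $g\in L^2(\pi)$, put $\|g\|_{-1}=\sup\{\langle g,f\rangle:\DF(f)\le1\}$. The next lemma is the Kipnis--Varadhan theorem \cite{KV} in its version under a sector condition \cite{Var}, which here is \eqref{sector}. We include the short proof for discrete time.

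\begin{lemma}\label{lem:kv}
For centred $g\in L^2(\pi)$, we have $\sup_n\Var\Sigma_n(g)/n<\infty$ if and only if $\|g\|_{-1}<\infty$. In that case the CLT holds for $g$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $u$ solve $\lambda u+u-\PM u=g$. By \eqref{coercive},
\begin{equation}\label{resolvent}
\lambda\|u\|^2+C^{-1}\DF(u)\le\langle g,u\rangle .
\end{equation}
Suppose that $\|g\|_{-1}<\infty$. Then $\lambda\|u\|^2+\DF(u)\le C\|g\|_{-1}^2$. With $\lambda=1/n$,
\[
\Sigma_n(g)=\frac1n\Sigma_n(u)+u(\zeta_0)-u(\zeta_n)+\sum_{l=1}^n\big(u(\zeta_l)-\PM u(\zeta_{l-1})\big).
\]
The martingale increments have variance $\|u\|^2-\|\PM u\|^2\le4\DF(u)$. Hence $\Var\Sigma_n(g)\le Cn\|g\|_{-1}^2$.

By \eqref{coercive} and \eqref{sector}, the form $\langle f,f'-\PM f'\rangle$ is bounded and coercive on the completion of the centred functions in the norm $\DF^{1/2}$. The Lax--Milgram theorem then shows that $g$ is a $\|\cdot\|_{-1}$-limit of functions $f-\PM f$ with $f\in L^2(\pi)$. These satisfy the CLT, by the theorem for stationary ergodic martingale differences. The variance bound transfers the CLT to $g$.

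Conversely, for $0<s<1$,
\[
\sum_{n\ge1}s^n\Var\Sigma_n(g)=\frac s{(1-s)^2}\Big(\|g\|^2+2\sum_{l\ge1}s^l\langle g,\PM^lg\rangle\Big).
\]
If $\Var\Sigma_n(g)\le Cn$, it follows that $\langle g,u\rangle=\sum_{l\ge0}(1+\lambda)^{-l-1}\langle g,\PM^lg\rangle$ is bounded above uniformly in $\lambda$. By \eqref{resolvent} and \eqref{sector},
\[
\langle g,f\rangle=\lambda\langle u,f\rangle+\langle u-\PM u,f\rangle\le C\sqrt\lambda\,\|f\|+C\sqrt{\DF(f)} .
\]
Letting $\lambda\to0$ gives $\|g\|_{-1}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(a) Choose $\eps$ so that $\phi(S)=2\gamma+\delta_\eps(S)<c(S)$ for all $S\ne\emptyset$, and put $\phi(\emptyset)=0$. By \eqref{dist} at $u=\max_{j\ge0}t_j$, we have $(1+g^2)/w\le Ce^{\hat\phi+H/4}$. This is integrable by Lemma~\ref{lem:volume}(iii). Theorem~\ref{thm:wpi} gives
\[
\langle g-\pi g,f\rangle^2\le\int\frac{(g-\pi g)^2}w\,d\pi\int(f-\pi_Bf)^2w\,d\pi\le C\,\DF(f),
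\]
and Lemma~\ref{lem:kv} applies.

(b) Let $S$ attain the minimum that defines $\gamma_*$. If $\delta(S)=0$, then $g=(\max_j\sigma_j)^\gamma$ is not in $L^2(\pi)$, by Lemma~\ref{lem:volume}(i).

Otherwise Lemma~\ref{lem:traps}(b) provides an $(\alpha,\theta)$-trap with $\alpha-\theta<2\gamma$. Take $g=|x|^\gamma\one_{\{|x|>1\}}$, and assume that $g\in L^2(\pi)$. For large $R$ we have $g-\pi g\ge C^{-1}R^\gamma$ wherever $f_R>0$. By \eqref{test},
\begin{equation}\label{blowup}
\|g-\pi g\|_{-1}^2\ge\frac{\langle g-\pi g,f_R\rangle^2}{\DF(f_R)}\ge R^{2\gamma-\alpha+\theta-o(1)}\longrightarrow\infty .
\end{equation}
Lemma~\ref{lem:kv} completes the proof.
\end{proof}

\begin{example}\label{ex:oneway}
In the one-way model of Figure~\ref{fig}, the only oblique set is $\{1\}$. Its ridge is spanned by $z=(1,-1,\dots,-1)$, and $c(\{1\})=q-2$, $\delta(\{1\})=2$. The other nonempty sets have $c=N-1$ and $c=N-2$. Hence $\gamma_*=(q-4)/2$.

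The CLT therefore holds for all bounded functions if $q\ge5$, and for $\beta$ if $q\ge7$. If $q=3$, some bounded function has infinite asymptotic variance.

If $q=5$, then $\beta\in L^2(\pi)$ by Lemma~\ref{lem:volume}(iii), and $(z,\{0\})$ is a $(3,2)$-trap. For $\eta\le1/2$ we have $\beta\ge R/2$ wherever $f_R>0$. So \eqref{blowup} applies to $g=\beta$ with $\gamma=1$, and the estimate of the posterior mean of $\beta$ has infinite asymptotic variance.
\end{example}

\section{On Open problem~\ref{op}}\label{sec:op}

When all variance priors have $\nu_j>0$, our results determine the type of convergence in every model, even where they leave the exponent open. Put $\theta=\min\{2,\nu_1,\dots,\nu_m\}$. If no set is oblique, every scan has a spectral gap by Theorem~\ref{thm:wpi}. Otherwise Theorem~\ref{thm:main}, Proposition~\ref{prop:trap} and Lemma~\ref{lem:traps}(a) give
\begin{equation}\label{twosided}
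n^{-c_*/\theta-o(1)}\le\|\PM^n(\zeta,\cdot)-\pi\|_{TV}\le n^{-\kappa+o(1)}
\end{equation}
for almost every $\zeta$, with $\kappa\ge c_*/2$. Convergence is then polynomial, and its exponent is known to within a factor $2/\theta$. The bounds can also meet outside the three families of Theorem~\ref{thm:main}.

\begin{example}
Consider a tree of depth $m\ge2$, with $n_l$ nodes at depth $l$ and at least two children at every internal node. The value at the root has a flat prior. Each value at depth $l\geq1$ is normal around the value of its parent, with variance $\sigma_l^2$. The leaves are observed, and the other values are updated one at a time. This is the centred parametrisation of a nested model. Let every variance have a proper inverse gamma prior with $\nu_l=\nu\in(0,1]$.

Let $K=\max S$. A vector of $W_S$ vanishes at depths $K$ and greater. At smaller depths it is free at the root and at the depths in $S$, and it copies the parent value elsewhere. So $S$ is aligned exactly when $S=\{1,\dots,K\}$, and
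\[
c(S)=n_K-1+\nu|S|,\qquad D(S)=\nu(K-|S|).
\]
For $K\ge2$ we have $n_K\ge(K-1)n_2$. Since $\nu\le1$, this gives $c(S)\ge(K-1)(n_2-1+\nu)$. Both $c_*$ and $\kappa$ are therefore attained at $S=\{2\}$, and the two sides of \eqref{twosided} agree. The exact exponent is $(n_2-1+\nu)/\nu$.

If the same model is written in the form \eqref{lmm} and updated one coordinate at a time, Corollary~\ref{cor:lmm} gives the exponent $(n_1-1+\nu)/2$. Centring raises the exponent, but under neither parametrisation is any scan geometrically ergodic.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{AH} T. Abrahamsen and J. P. Hobert (2017). Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli} 23.
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50.
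\bibitem{AZ} F. Ascolani and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52.
\bibitem{ABJSW} E. Awadelkarim, D. Bolin, X. Jin, A. B. Simas and J. Wallin (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.
\bibitem{BGM} C. Badea, S. Grivaux and V. M\"uller (2012). The rate of convergence in the method of alternating projections. \emph{St. Petersburg Math. J.} 23.
\bibitem{BL} S. G. Bobkov and M. Ledoux (2009). Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \emph{Ann. Probab.} 37.
\bibitem{CLM} I. Chlebicka, K. {\L}atuszy\'nski and B. Miasojedow (2025). Solidarity of Gibbs samplers: the spectral gap. \emph{Ann. Appl. Probab.} 35. arXiv:2304.02109.
\bibitem{dCH} R. de la Cruz and N. Humeniy (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.
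\bibitem{DS} P. Diaconis and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1.
\bibitem{GM} J. Gaitonde and E. Mossel (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.
\bibitem{GS} A. E. Gelfand and A. F. M. Smith (1990). Sampling-based approaches to calculating marginal densities. \emph{J. Amer. Statist. Assoc.} 85.
\bibitem{HG} J. P. Hobert and C. J. Geyer (1998). Geometric ergodicity of Gibbs and block Gibbs samplers for a hierarchical random effects model. \emph{J. Multivariate Anal.} 67.
\bibitem{HS} R. Holley and D. Stroock (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115.
\bibitem{JR} S. F. Jarner and G. O. Roberts (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scand. J. Statist.} 34.
\bibitem{JT} S. F. Jarner and R. L.Tweedie (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli} 9.
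\bibitem{JH} G. L. Jones and J. P. Hobert (2004). Sufficient burn-in for Gibbs samplers for a hierarchical random effects model. \emph{Ann. Statist.} 32.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104.
\bibitem{KJQ} Y. Kwon, G. Jones and Q. Qin (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.
\bibitem{MH} X. Mak and J. P. Hobert (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.
\bibitem{Num} E. Nummelin (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.
\bibitem{PR} O. Papaspiliopoulos and G. O. Roberts (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} 36.
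\bibitem{PRZ} O. Papaspiliopoulos, G. O. Roberts and G. Zanella (2020). Scalable inference for crossed random effects models. \emph{Biometrika} 107.
\bibitem{RS} G. O. Roberts and S. K. Sahu (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. B} 59.
\bibitem{RW} M. R\"ockner and F.-Y. Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185.
\bibitem{RH} J. C. Rom\'an and J. P. Hobert (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.} 40.
\bibitem{Sen} P. Sen (2012). Achieving the Han--Kobayashi inner bound for the quantum interference channel. \emph{Proc. IEEE ISIT}.
\bibitem{STH} D. Sun, R. K. Tsutakawa and Z. He (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. \emph{Statist. Sinica} 11.
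\bibitem{TH} A. Tan and J. P. Hobert (2009). Block Gibbs sampling for Bayesian random effects models with improper priors: convergence and regeneration. \emph{J. Comput. Graph. Statist.} 18.
\bibitem{Var} S. R. S. Varadhan (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.
\bibitem{ZR} G. Zanella and G. O. Roberts (2021). Multilevel linear models, Gibbs samplers and multigrid decompositions. \emph{Bayesian Anal.} 16.
\end{thebibliography}

\end{document}
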